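# Evaluating New Arms without Learning the Reward: A Square-Root Law for Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

London and Joachims bound the error of evaluating a policy with new arms in terms of three quantities: the fit $\eta$ of a reward class, the discrepancy $\epsilon$ between the logging and target policies, and the Rademacher complexity $\kappa$ of the class. We determine how far this bound can be improved when the context distribution is known. With $n$ logged rounds, the minimax error, in the worst case over problems with these parameters, has order
$$\min\Big\{\epsilon+\eta+\kappa,\ \sqrt{\epsilon+\eta+1/n}\Big\}.$$
The complexity term can therefore be deleted at the price of a square root, and at no lower price. For noiseless, well-specified rewards, unrestricted complexity and $\epsilon\le 1/2$, the limiting error is exactly $\sqrt{\epsilon/2}$. For binary rewards, a well-specified finite class and the squared-loss discrepancy, we also give guarantees for policy optimization and nonlinear functionals that do not depend on the size of the class.

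## 1 Introduction

A recommendation service keeps adding items to its catalog, so the policies it wants to test often use arms that its logs never tried. London and Joachims [12] treat this as a domain adaptation problem. They fit a reward predictor on the old arms and bound its error on the new ones. Their bound is small when the hypothesis class fits the rewards, the *discrepancy* between the logging and target policies is small, and the log is large relative to the complexity of the class.

The last requirement looks unavoidable. Only the class links the new arms to the old ones, so it seems that we must learn which hypothesis is correct. On the other hand, evaluation asks for a single number, which can be far easier to estimate than a function.

In this work, we find the role of complexity up to constant factors, assuming that the context distribution is known. For every class, we construct a Monte Carlo estimator whose variance is $O(1/n)$ and whose bias is controlled by the square roots of the discrepancy and the fit. If the discrepancy is zero and the rewards are noiseless and well specified, this estimator is unbiased after one round. That holds even if the two policies share no arms and the class is far too rich to learn. We then prove that, in the worst case, no estimator beats the better of this one and reward regression by more than a constant factor.

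The improvement uses information that the earlier analysis discards. That analysis needs only that distances between hypotheses do not *grow* much from source to target. The discrepancy also says that they do not *shrink* much. In a Hilbert space, a map that nearly preserves distances between points nearly preserves distances between their averages, and this is what a Monte Carlo estimator requires.

## 2 Preliminaries

We use the setting of [12]. There is a set of contexts, $\mathcal X$, a set of old arms, $\mathcal A_0$, and a larger set of arms, $\mathcal A_1\supset\mathcal A_0$. We take these sets to be finite; no bound depends on their sizes. A round played by a policy $\pi$ consists of a context $x\sim\mathbb D_x$, an arm $a\sim\pi(x)$, and a reward $r\in[0,1]$ whose conditional law depends only on $z=(x,a)$. The mean reward is $\bar\rho(z)$, and $\mathbb E_\pi$ denotes expectation over one such round.

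The log contains $n$ independent rounds played by $\pi_0$, which has full support on $\mathcal A_0$. We want to estimate $R(\pi_1)=\mathbb E_{\pi_1}[r]$ for a policy $\pi_1$ on $\mathcal A_1$.

Let $\mathcal H$ be a nonempty closed class of functions $\mathcal X\times\mathcal A_1\to[0,1]$. We write
$$R_h(\pi)=\mathbb E_\pi[h(z)],\qquad \mathcal L_\pi(h,f)=\mathbb E_\pi|h(z)-f(z)|,\qquad \mathcal L_\pi(h)=\mathbb E_\pi|h(z)-r|.$$
The Rademacher complexity is $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(z_i)$, where the $z_i$ come from the log and the $\sigma_i$ are independent fair signs.

**Definition 1** ([13]). For $p\in\{1,2\}$, the *discrepancy* between two policies is
$$\operatorname{disc}_p(\pi,\pi')=\sup_{h,h'\in\mathcal H}\Big|\,\mathbb E_\pi|h-h'|^p-\mathbb E_{\pi'}|h-h'|^p\Big|.$$

The analysis in [12] uses $p=1$. The two versions agree for $\{0,1\}$-valued classes.

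**Definition 2.** The *fit* of the class is $\eta_{\mathcal H}=\min_{h\in\mathcal H}\{\mathcal L_{\pi_0}(h)+\mathcal L_{\pi_1}(h,\bar\rho)\}$.

By [12, Propositions 1 and 3], with probability at least $1-\delta$, every $h\in\mathcal H$ gives direct method and doubly robust estimators with bias at most
$$\frac1n\sum_{i=1}^n|h(z_i)-r_i|+\lambda_{\mathcal H}+\operatorname{disc}_1(\pi_0,\pi_1)+2\mathfrak R_n(\mathcal H)+\sqrt{\frac{\ln(1/\delta)}{2n}},\tag{1}$$
where $\lambda_{\mathcal H}=\min_h\{\mathcal L_{\pi_0}(h,\bar\rho)+\mathcal L_{\pi_1}(h,\bar\rho)\}$. The best population value of the first two terms is $\min_h\mathcal L_{\pi_0}(h)+\lambda_{\mathcal H}$. By Jensen's inequality and the triangle inequality, it lies between $\eta_{\mathcal H}/2$ and $2\eta_{\mathcal H}$.

We call $(\mathbb D_x,\pi_0,\pi_1,\mathcal H)$ a *problem*. Unless stated otherwise, an estimator knows the problem but not the reward law. Finally, let $d_2(\pi\|\pi')=\mathbb E_{\pi'}[(\pi(a|x)/\pi'(a|x))^2]$ denote the exponentiated Rényi divergence. It is infinite if $\pi$ is not absolutely continuous with respect to $\pi'$.

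## 3 Evaluation without Reward Regression

### 3.1 Characterizing Bias and Variance

A *Monte Carlo estimator* is an average $\hat R_\psi=\frac1n\sum_i\psi(z_i,r_i)$ of a fixed score $\psi$. Our first result accommodates two devices proposed in [12, Section 4.1]: a reweighted logging policy, $\pi_0'$, and a surrogate target policy, $\pi_1'$. The basic case is $\pi_0'=\pi_0$ and $\pi_1'=\pi_1$, where $V=W=1$.

**Proposition 1.** *Fix a problem and $p\in\{1,2\}$. Let $\pi_0'$ and $\pi_1'$ be policies with $\pi_0'\le W\pi_0$ and $V=d_2(\pi_1\|\pi_1')<\infty$, and let $\epsilon=\operatorname{disc}_p(\pi_0',\pi_1')$. There is a score $\psi$ such that, for every $n$ and every reward law,*
$$\operatorname{Var}\hat R_\psi\le\frac{VW}{4n},\qquad
\big|\mathbb E\hat R_\psi-R(\pi_1)\big|\le\sqrt{\frac{V\epsilon}{2}}+\min_{h\in\mathcal H}\Big\{\sqrt{Ve_p(h)}+\mathcal L_{\pi_1}(h,\bar\rho)\Big\},$$
*where $e_1(h)=\mathbb E_{\pi_0'}|h(z)-r|$ and $e_2(h)=\mathbb E_{\pi_0'}(h(z)-\bar\rho(z))^2$.*

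No measure of complexity appears. For $p=1$, reward noise enters through the fit, as it does in Equation 1. For $p=2$, it contributes no bias: whenever $\bar\rho\in\mathcal H$,
$$\mathbb E\big(\hat R_\psi-R(\pi_1)\big)^2\le d_2(\pi_1\|\pi_1')\left(\frac{\operatorname{disc}_2(\pi_0',\pi_1')}{2}+\frac{W}{4n}\right).$$
The right side can be optimized over $\pi_0'$ and $\pi_1'$ without looking at any rewards.

If $\mathbb D_x$ is unknown, we can replace it by the empirical distribution of $n'\ge n$ i.i.d. contexts that include the logged ones. Given this distribution, the logged contexts are a sample without replacement. The scores then have the correct marginal law and nonpositive covariances. Proposition 1 therefore holds conditionally, with all quantities, including $R(\pi_1)$, computed under the empirical distribution.

### 3.2 Characterizing the Minimax Error

For $\epsilon,\eta,\kappa\in[0,1]$, define
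$$\mathcal M_n(\epsilon,\eta,\kappa)=\sup_{\substack{\text{problems with}\\ \operatorname{disc}_1(\pi_0,\pi_1)\le\epsilon,\ \mathfrak R_n(\mathcal H)\le\kappa}}\ \inf_{\hat R}\ \sup_{\substack{\text{reward laws}\\ \text{with }\eta_{\mathcal H}\le\eta}}\mathbb E\big|\hat R-R(\pi_1)\big|,$$
where $\hat R$ ranges over all estimators. This is the best guarantee that can be stated in terms of the quantities in Equation 1. Our main result determines its order.

**Proposition 2.** *Let $n\ge1$.*

1. *For all $\epsilon,\eta,\kappa\in[0,1]$,*
$$\frac B{18}\le\mathcal M_n(\epsilon,\eta,\kappa)\le 2B,\qquad\text{where } B=\min\Big\{\epsilon+\eta+\kappa,\ \sqrt{\epsilon+\eta+1/n}\Big\}.$$
2. *Let $V\ge1$, $0<\epsilon\le1/(2V)$ and $\delta>0$. There is a problem with a $\{0,1\}$-valued class, and a surrogate with $d_2(\pi_1\|\pi_1')=V$ and $\operatorname{disc}_1(\pi_0,\pi_1')=\epsilon$, on which every estimator has expected absolute error at least $(1-\delta)\sqrt{V\epsilon/2}$ for some noiseless reward function in $\mathcal H$.*

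Part 2 shows that the first bias term in Proposition 1 is optimal, including its constant. In particular, for $\epsilon\le1/2$,
$$\sqrt{\frac\epsilon2}\ \le\ \mathcal M_n(\epsilon,0,1)\ \le\ \sqrt{\frac\epsilon2+\frac1{4n}}.$$
Part 1 separates two regimes. The regression rate $\epsilon+\eta+\kappa$ is optimal while $\kappa$ is at most of order $\sqrt{\epsilon+\eta+1/n}$. Beyond that point, added complexity does not change the order of the error.

The source of the square root is simple. Suppose that hypotheses predict independent coin flips on the new arm, with means $(1\pm\theta)/2$. Their values differ by $\theta$, but their pairwise disagreements are $1/2\pm\theta^2/2$. The discrepancy thus sees only the square of the gap in value.

### 3.3 Necessity of the Assumptions

The guarantee for $p=1$ charges for reward noise, uses both directions of the discrepancy, and uses the context distribution. None of these features can simply be dropped.

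**Proposition 3.** *For every $n$, and in each of the following situations, there is a finite class containing $\bar\rho$ for which every estimator has worst-case expected absolute error at least $1/5$.*

1. *Rewards are Bernoulli and $\operatorname{disc}_1(\pi_0,\pi_1)=0$.*
2. *Rewards are noiseless and $\mathcal L_{\pi_1}(h,h')\le\mathcal L_{\pi_0}(h,h')$ for all $h,h'\in\mathcal H$.*
3. *Rewards are noiseless, and $\mathbb D_x$ is an unknown member of a family of distributions, each of which gives $\operatorname{disc}_1(\pi_0,\pi_1)=0$.*

Part 1 is a reason to prefer the squared-loss discrepancy for click data. If that discrepancy vanishes and $\bar\rho\in\mathcal H$, Proposition 1 gives an unbiased estimator.

## 4 Beyond a Single Target Policy

We now compare the log with an experiment that runs the surrogate $\pi_1'$. Throughout this section, rewards are binary, $\mathcal H$ is finite, $\bar\rho\in\mathcal H$, the context distribution is known, and $\epsilon=\operatorname{disc}_2(\pi_0,\pi_1')$.

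### 4.1 Optimizing a Policy

Let $\Pi$ be a finite class of policies. The *regret* of $\hat\pi\in\Pi$ is $\max_{\pi\in\Pi}R(\pi)-R(\hat\pi)$. Let $\operatorname{Reg}_n(\pi)$ denote the minimax expected regret, over $\bar\rho\in\mathcal H$, of randomized learners that observe $n$ rounds played by $\pi$.

**Proposition 4.** *Suppose that $d_2(\pi\|\pi_1')\le V$ for all $\pi\in\Pi$. Then, for all $m,n\ge1$,*
$$\operatorname{Reg}_n(\pi_0)\le\operatorname{Reg}_m(\pi_1')+\sqrt{V\Big(\epsilon+\frac m{2n}\Big)}
\qquad\text{and}\qquad
\operatorname{Reg}_n(\pi_0)\le\sqrt{V\Big(\epsilon+\frac{\ln|\Pi|}{2n}\Big)}.$$
*In neither bound can the order $\sqrt\epsilon$ be improved, even when $V=|\Pi|=2$.*

The first bound depends on neither $|\mathcal H|$ nor $|\Pi|$ beyond what the experiment itself would pay. For the uniform surrogate suggested in [12], one may take $V=|\mathcal A_1|$ for every policy class.

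### 4.2 Estimating Other Functionals

Some quantities are nonlinear in the rewards, such as the best value attainable once the new arms are launched. Let $\Psi:\mathcal H\to\mathbb R$ be arbitrary. Fix $v\in[0,3/16]$ such that every $h\in\mathcal H$ satisfies $h(1-h)\ge v$ on the arms that $\pi_1'$ plays. The choice $v=0$ is always allowed. For $m\ge1$, set
$$N=\min\{m/v,\ m^2\},$$
with $m/0=\infty$. An estimator has *accuracy* $t$ if, for every $\bar\rho\in\mathcal H$, it is within $t$ of $\Psi(\bar\rho)$ with probability at least $3/4$.

**Proposition 5.** *There is a universal constant $C$ for which the following holds.*

1. *Suppose that accuracy $t>0$ is attainable from $m$ rounds of $\pi_1'$. If $n\ge CN$ and $\epsilon\le1/(CN)$, then accuracy $Ct$ is attainable from the log.*
2. *Let $m\ge1600$ and $v\in[0,3/16]$. There are examples with a $\{0,1\}$-valued $\Psi$ in which accuracy $0$ is attainable from $m$ rounds of $\pi_1'$, but no accuracy below $1/2$ is attainable from the log. Such examples exist with $\epsilon\le800/N$ for every $n$, and with $\epsilon=0$ for every $n\le N/6400$.*

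Both conditions in Part 1 therefore have the right order. When $v$ is a positive constant, a log is worth order $\min\{n,1/\epsilon\}$ experimental rounds in the worst case. When $v=0$, it is worth only the square root of that number.

## 5 Related Work

Our starting point is the bound of London and Joachims [12], which builds on discrepancy-based domain adaptation [1, 13]. Sachdeva et al. [18] study the same setting under the name of deficient support. Ben-David and Urner [2] prove sample-size lower bounds for domain adaptation, and Hanneke and Kpotufe [8] give minimax rates in terms of moduli that refine the discrepancy. These two works concern learning a predictor, whereas we estimate a value.

The closest techniques come from functional estimation. Convex duality is known to yield near-optimal affine estimators [5, 9, 16], and we use the same step. In off-policy evaluation, it leads to balancing weights [10]. Bruns-Smith and Feller [4] measure a lack of overlap by the smallest bias that such weights can achieve. Mou et al. [15] obtain optimal rates without overlap for kernel classes, and Li and Jiang [11] give dimension-free guarantees in terms of a moment-matching loss.

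It is thus already understood that weights which balance a class can make learning unnecessary. To our knowledge, what is new here is that small discrepancy *forces* balancing scores of bounded variance to exist for every class, together with the sharp square-root price. Nonconvexity is essential to that price when $V=1$ and $\bar\rho\in\mathcal H$. For a convex class, the usual duality argument applies directly to the inequality $R_h(\pi_1)-R_{h'}(\pi_1)\le\epsilon+\mathcal L_{\pi_0}(h,h')$ and gives bias $\epsilon/2$.

Our proofs borrow several other ideas. The Hilbert embedding and Equation 2 below are standard in the theory of energy distances [19]. That pairwise correlations govern what averages reveal is a theme of statistical query learning [3]. Proposition 4 combines Montanari's chain-rule argument [14] with Pinsker's inequality as used by Russo and Van Roy [17]. Proposition 5 uses a Poisson interpolation in the style of Franz and Leone [7].

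## 6 Discussion and Future Work

With a known context distribution, Proposition 2 gives the best possible form of the evaluation bound in [12], up to constant factors. The complexity of the class decides whether discrepancy and fit cost a linear term or a square root, but it cannot make the error worse than the square-root rate.

Our results are statistical. The scores solve a convex program with constraints indexed by $\mathcal H$, and the procedures in Section 4 come from the minimax theorem. We do not claim that either can be computed efficiently for large classes. We also leave open whether the term $m/n$ in Proposition 4 is optimal.

## A Deferred Proofs

### A.1 Proof of Proposition 1

**Embedding.** We map rewards into a Hilbert space $\mathbb H$. For $p=2$, let $\mathbb H=\mathbb R$ and $\phi(y)=y-\frac12$. For $p=1$, let $\mathbb H=L_2[0,1]$ and $\phi(y)(t)=\mathbb 1\{t\le y\}-\frac12$. In both cases, the constant $\mathbf 1$ is a unit vector, and
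$$\|\phi(y)-\phi(y')\|^2=|y-y'|^p,\qquad\|\phi(y)\|\le\tfrac12,\qquad\langle\mathbf 1,\phi(y)\rangle=y-\tfrac12.$$
For $\mathbb H$-valued functions of $z$, write $\langle F,G\rangle_\pi=\mathbb E_\pi\langle F(z),G(z)\rangle$, with seminorm $\|\cdot\|_\pi$. Let $\mathcal C$ be the convex hull of $\{\phi\circ h:h\in\mathcal H\}$, and let $\mathcal D=\mathcal C-\mathcal C$.

Each $G\in\mathcal D$ equals $\mathbb EF_1-\mathbb EF_2$, where $F_1,F_2$ are independent, finitely supported random elements of $\{\phi\circ h\}$. With independent copies $F_1',F_2'$, expanding the squares gives
$$\|G\|_\pi^2=\mathbb E\|F_1-F_2\|_\pi^2-\tfrac12\mathbb E\|F_1-F_1'\|_\pi^2-\tfrac12\mathbb E\|F_2-F_2'\|_\pi^2.\tag{2}$$
Every squared distance on the right changes by at most $\epsilon$ when $\pi$ changes from $\pi_0'$ to $\pi_1'$. Hence $\|G\|_{\pi_1'}^2\le\|G\|_{\pi_0'}^2+2\epsilon$. A change of measure and Cauchy–Schwarz now give
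$$\langle\mathbf 1,G\rangle_{\pi_1}\le\sqrt V\,\|G\|_{\pi_1'}\le\sqrt V\,\|G\|_{\pi_0'}+\sqrt{2V\epsilon}.\tag{3}$$

**Choosing the score.** We use the following case of Fan's theorem [6]: if a function on a product of two convex sets is affine in each argument, the first set is compact Hausdorff, and the function is continuous in the first argument, then $\min\sup=\sup\min$.

The ball $\{\|w\|_{\pi_0'}\le\sqrt V\}$ in $L_2(\mathbb D_x\times\pi_0';\mathbb H)$ is weakly compact. So Equation 3 yields
$$\min_w\sup_{G\in\mathcal D}\big\{\langle\mathbf 1,G\rangle_{\pi_1}-\langle w,G\rangle_{\pi_0'}\big\}
=\sup_{G\in\mathcal D}\big\{\langle\mathbf 1,G\rangle_{\pi_1}-\sqrt V\|G\|_{\pi_0'}\big\}\le\sqrt{2V\epsilon}.$$
Fix a minimizer $w$. Taking $G=\phi\circ h-\phi\circ h'$ shows that the numbers $R_h(\pi_1)-\langle w,\phi\circ h\rangle_{\pi_0'}$ lie in an interval of length $\sqrt{2V\epsilon}$. Let $c$ be its midpoint, and define
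$$\psi(z,r)=c+\frac{\pi_0'(a|x)}{\pi_0(a|x)}\,\langle w(z),\phi(r)\rangle.$$

**Variance and bias.** We have $\mathbb E_{\pi_0}(\psi-c)^2\le\frac W4\|w\|_{\pi_0'}^2\le VW/4$, which proves the variance bound. For any $h\in\mathcal H$,
$$\mathbb E\hat R_\psi-R(\pi_1)=\big[c+\langle w,\phi\circ h\rangle_{\pi_0'}-R_h(\pi_1)\big]+\big\langle w,\ \mathbb E[\phi(r)|z]-\phi\circ h\big\rangle_{\pi_0'}+\big[R_h(\pi_1)-R(\pi_1)\big].$$
In absolute value, the first term is at most $\sqrt{V\epsilon/2}$ and the third is at most $\mathcal L_{\pi_1}(h,\bar\rho)$. For the second, $\|\mathbb E[\phi(r)|z]-\phi\circ h\|_{\pi_0'}^2\le e_p(h)$. This is Jensen's inequality when $p=1$ and an equality when $p=2$. Cauchy–Schwarz completes the proof. ∎

### A.2 A Family of Hard Problems

There is one old arm, played by $\pi_0$, and one new arm, played by $\pi_1$. Fix $\theta\in[0,1]$ and an integer $J\ge2$. The hypotheses $h_k$ are indexed by $k=(s,j)\in\{0,1\}\times\{1,\dots,J\}$. When $h_k$ is true, rewards are Bernoulli with mean $h_k$.

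A context consists of the following independent parts:

- a fair bit $u$;
- for each $k$, a fair bit $b_k$ and a bit $\xi_k$ with mean $\theta$;
- a *type*, which is *mask* with probability $\mu$, *tag* with probability $q$, and *blank* otherwise.

On the new arm, $h_k=s$ if $\xi_k=1$, and $h_k=u$ otherwise. Thus, for distinct $k=(s,j)$ and $k'=(s',j')$,
$$R_{h_k}(\pi_1)=\tfrac12+\theta\big(s-\tfrac12\big),\qquad\mathcal L_{\pi_1}(h_k,h_{k'})=\theta(1-\theta)+\theta^2\,\mathbb 1\{s\ne s'\}.\tag{4}$$
The first term of the distance arises when exactly one of $\xi_k,\xi_{k'}$ equals $1$, and the second when both do.

On the old arm, $h_k=0$ on blanks and $h_k=b_k$ on masks. There are three variants, the last of which requires $\theta\le1/2$.

| Variant | $\mu$ | $q$ | $h_k$ on tags | $\operatorname{disc}_1(\pi_0,\pi_1)$ | $\eta_{\mathcal H}$ |
|---|---|---|---|---|---|
| A | $2\theta(1-\theta)$ | $\theta^2$ | $b_k$ | $\theta^2/2$ | $0$ |
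| B | $2\theta(1-\theta)$ | $\theta^2$ | $s$ | $0$ | $0$ |
| C | $2\theta-4\theta^2$ | $4\theta^2$ | $\frac12$ if $u=s$, otherwise $b_k$ | $0$ | $\le\theta^2$ |

To check the discrepancies, compare Equation 4 with $\mathcal L_{\pi_0}(h_k,h_{k'})$. In the three variants, this equals
$$\frac{\mu+q}2,\qquad\frac\mu2+q\,\mathbb 1\{s\ne s'\},\qquad\frac\mu2+\frac q4+\frac q4\,\mathbb 1\{s\ne s'\}.$$
Variants A and B are $\{0,1\}$-valued, so their rewards are noiseless. In C, the true hypothesis has $\mathcal L_{\pi_0}(h_k)=q/4=\theta^2$. In every variant, $\mathfrak R_n(\mathcal H)\le\mu+q\le2\theta$, because all hypotheses vanish on logged blanks.

Let $\mathbb P_s$ be the law of the log when $j$ is uniform and $h_{(s,j)}$ is true.

**Lemma 1.** *In variants A and C, $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{2^n/J}$. In variant B, $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le n\theta^2+\sqrt{2^n/J}$.*

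*Proof.* Consider a reference law with the same contexts, in which the reward is $0$ on blanks and an independent fair bit otherwise. The one-round likelihood ratio of $h_k$ is
$$L_k=1+\mathbb 1\{\text{not blank}\}(2h_k-1)(2r-1).$$
Under the reference law,
$$\mathbb E[L_kL_{k'}]=1+\mathbb E\big[\mathbb 1\{\text{not blank}\}(2h_k-1)(2h_{k'}-1)\big].$$
This is at most $2$ if $k=k'$. In A and C, it equals $1$ for distinct $k,k'$ with the same $s$: given the type and $u$, the two factors are either both zero or independent fair signs.

The $\chi^2$-divergence of $\mathbb P_s$ from the $n$-round reference law is therefore at most $2^n/J$. Now apply $\operatorname{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality.

Finally, A and B give the same probability to every log without a tag, and a tag occurs with probability at most $n\theta^2$. ∎

The target values under $s=0$ and $s=1$ differ by $\theta$. Integrating the triangle inequality against $\min(\mathbb P_0,\mathbb P_1)$ gives Le Cam's bound: every estimator satisfies
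$$\max_k\ \mathbb E_k\big|\hat R-R_{h_k}(\pi_1)\big|\ge\frac\theta2\big(1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{5}$$

### A.3 Proof of Proposition 2

**Upper bound.** Let $h^\star$ attain $\eta_{\mathcal H}$, and let $\hat h$ minimize the empirical absolute loss. Standard symmetrization and contraction give $\mathbb E\mathcal L_{\pi_0}(\hat h)\le\mathcal L_{\pi_0}(h^\star)+2\kappa$. Also,
$$|R_{\hat h}(\pi_1)-R(\pi_1)|\le\mathcal L_{\pi_1}(\hat h,h^\star)+\mathcal L_{\pi_1}(h^\star,\bar\rho)\le\epsilon+\mathcal L_{\pi_0}(\hat h)+\mathcal L_{\pi_0}(h^\star)+\mathcal L_{\pi_1}(h^\star,\bar\rho).$$
This is the argument of [12], and it gives $\mathcal M_n\le\epsilon+2\eta+2\kappa$.

Next, apply Proposition 1 with $p=1$ in the basic case. Since $\sqrt y+y'\le\sqrt{2(y+y')}$ for $y,y'\in[0,1]$,
$$\mathcal M_n\le\sqrt{\epsilon/2}+\sqrt{2\eta}+\frac1{2\sqrt n}\le2\sqrt{\epsilon+\eta+1/n}.$$
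Together, these bounds give $\mathcal M_n\le2B$.

**Lower bound.** Set
$$\theta=\tfrac12\min\Big\{\kappa,\ \sqrt{\max\{\epsilon,1/n,\eta\}}\Big\},\qquad J=2^{n+4}.$$
Use variant A, B or C according as the maximum is $\epsilon$, $1/n$ or $\eta$. The problem and its reward laws are admissible in the definition of $\mathcal M_n$. Lemma 1 gives $\operatorname{TV}\le1/2$, so Equation 5 gives $\mathcal M_n\ge\theta/4$. Since $8\sqrt3<14$,
$$\min\Big\{\kappa,\ \sqrt{\epsilon+\eta+1/n}\Big\}\le14\,\mathcal M_n.$$

For the linear terms, take one context, and let all hypotheses and rewards vanish on the old arm. Then $\mathfrak R_n(\mathcal H)=0$ and the log is uninformative. Two hypotheses with values $0$ and $\epsilon$ on the new arm show that $\mathcal M_n\ge\epsilon/2$. The class $\{0\}$, with true new-arm reward $0$ or $\eta$, shows that $\mathcal M_n\ge\eta/2$. Therefore
$$B\le\epsilon+\eta+\min\Big\{\kappa,\ \sqrt{\epsilon+\eta+1/n}\Big\}\le18\,\mathcal M_n.$$

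**The constant.** Use variant A with $\theta=\sqrt{2V\epsilon}$. If $V>1$, add a dummy old arm and a dummy new arm, on which all hypotheses and rewards vanish. Let $\pi_0$ and $\pi_1'$ play the original old and new arm, respectively, with probability $1/V$, and the corresponding dummy otherwise.

Then $d_2(\pi_1\|\pi_1')=V$, and the discrepancy between $\pi_0$ and $\pi_1'$ is $\theta^2/(2V)=\epsilon$. The new log can be simulated from the original one, so Lemma 1 still applies. With $J\ge2^n/\delta^2$, Equation 5 gives error at least $(1-\delta)\sqrt{V\epsilon/2}$. ∎

### A.4 Proof of Proposition 3

For Part 1, use variant C with $\theta=1/2$. The right side of Equation 5 tends to $1/4$ as $J\to\infty$.

For Part 2, use variant A with $\theta=1$, but redefine $h_k=su$ on the new arm. Distinct hypotheses are at distance $1/2$ on the old arm and at most $1/2$ on the new arm. The log is unchanged, and the two target values differ by $1/2$. Le Cam's bound again tends to $1/4$.

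For Part 3, let a context be a list of bits $(b_k,b_k')_k$. Let $h_k=b_k$ on the old arm and $h_k=b_k'$ on the new arm. In environment $k=(s,j)$, the reward is $h_k$, the bit $b_k'$ equals $s$, and all other bits are independent and fair. In every environment, distinct hypotheses are at distance $1/2$ on both arms. The discrepancy is thus zero, while the target value is $s$.

Take as reference the law in which all bits and the reward are independent and fair. The one-round likelihood ratio is $L_k=4\cdot\mathbb 1\{b_k'=s,\ r=b_k\}$. It satisfies $\mathbb EL_k^2=4$ and $\mathbb EL_kL_{k'}=1$ for $k\ne k'$. As in Lemma 1, $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{4^n/J}$, so Le Cam's bound tends to $1/2$. ∎

### A.5 Proof of Proposition 4

Draw the mean reward function $f$ from an arbitrary prior on $\mathcal H$. Entropy and mutual information are measured in nats, and $\|g\|_\pi^2=\mathbb E_\pi[g(z)^2]$.

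**Lemma 2.** *Let $D$ and $U$ be finite-valued random variables, jointly distributed with $f$, and let $\Delta=\mathbb E[f|D,U]-\mathbb E[f|D]$. Let $Y_0$ be a round of $\pi_0$. Let $Y_1$ be a round of $\pi_1'$ whose reward is flipped with probability $\gamma\in(0,1/2]$. Assume that each round is independent of $(D,U)$ given $f$. Then, with $v$ as in Section 4.2,*
$$\mathbb E\|\Delta\|_{\pi_1'}^2\le\tfrac12I(U;Y_0|D)+\epsilon
\qquad\text{and}\qquad
I(U;Y_1|D)\le\frac{\mathbb E\|\Delta\|_{\pi_1'}^2}{\max\{v,\gamma/2\}}.$$

*Proof.* Let $f'$ be a conditionally independent copy of $f$ given $D$, and let $f''$ be one given $(D,U)$. By orthogonality of conditional expectations,
$$\mathbb E\|\Delta\|_\pi^2=\tfrac12\mathbb E\|f-f'\|_\pi^2-\tfrac12\mathbb E\|f-f''\|_\pi^2$$
for every $\pi$. Hence $\mathbb E\|\Delta\|_{\pi_1'}^2\le\mathbb E\|\Delta\|_{\pi_0}^2+\epsilon$.

The pair $z$ in a new round is independent of $(f,D,U)$. So $I(U;Y_i|D)$ is the expected Bernoulli divergence $\operatorname{kl}(y,y')$, where $y$ and $y'$ are the conditional means of the observed reward given $(D,U,z)$ and $(D,z)$. We use the standard bounds
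$$2(y-y')^2\le\operatorname{kl}(y,y')\le\frac{(y-y')^2}{y'(1-y')}.$$
For $Y_0$, we have $y-y'=\Delta(z)$, which proves the first claim. For $Y_1$, we have $y-y'=(1-2\gamma)\Delta(z)$. Concavity and the fact that flipping moves a mean toward $1/2$ give $y'(1-y')\ge v$. Also, $y'(1-y')\ge\gamma(1-\gamma)\ge\gamma/2$. This proves the second claim. ∎

Now let $U$ be finite-valued and independent of the log $S$ given $f$. Let $\hat\pi\in\Pi$ be a function of $U$. Data processing gives $I(U;S)\le I(U;f)$. By the chain rule, there is an $i<n$ such that the first $i$ rounds, $D$, and the next round, $Y_0$, satisfy $I(U;Y_0|D)\le I(U;f)/n$.

Set $\hat h=\mathbb E[f|D]$, and let $\tilde\pi$ maximize $R_{\hat h}$ over $\Pi$. This policy depends only on the log. By linearity, Cauchy–Schwarz and Lemma 2,
$$\mathbb ER_f(\hat\pi)=\mathbb ER_{\hat h}(\hat\pi)+\mathbb ER_\Delta(\hat\pi)
\le\mathbb ER_{\hat h}(\tilde\pi)+\sqrt{V\,\mathbb E\|\Delta\|_{\pi_1'}^2}
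\le\mathbb ER_f(\tilde\pi)+\sqrt{V\Big(\epsilon+\frac{I(U;f)}{2n}\Big)}.$$

For the first bound, let $U$ be $m$ rounds of $\pi_1'$, and let $\hat\pi$ be the Bayes-optimal choice from $U$. Then $I(U;f)\le m\ln2\le m$, and the Bayes regret of $\hat\pi$ is at most $\operatorname{Reg}_m(\pi_1')$. For the second, let $U=\hat\pi$ be an optimal policy for $f$, so that $I(U;f)\le\ln|\Pi|$.

Both bounds therefore hold for the Bayes regret under every prior. The minimax theorem for finite games transfers them to $\operatorname{Reg}_n(\pi_0)$.

For sharpness, take the last construction in Appendix A.3 with $V=2$, so that $\epsilon=\theta^2/4$. Give the dummy new arm mean $1/2$ under all hypotheses, and let $\Pi$ contain the two policies that always play one new arm. Choosing the wrong one costs $\theta/2$. By Lemma 1, the minimax regret from the log is at least $\frac{\sqrt\epsilon}{2}\big(1-\sqrt{2^n/J}\big)$. In contrast, an empirical mean gives $\operatorname{Reg}_m(\pi_1')=O(m^{-1/2})$, uniformly in $J$. ∎

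### A.6 Proof of Proposition 5

**Preparing the experiment.** Set $\delta=1/1000$. Taking a median of independent estimates reduces the failure probability to $\delta$, using $m_1=O(m)$ rounds of $\pi_1'$.

Flip each reward with probability $\gamma=\delta/m_1$, and replace the sample size by a Poisson variable with mean $\beta_0$. By Chebyshev's inequality, we can choose $\beta_0=O(m)$ so that this variable is below $m_1$ with probability at most $\delta$. Using the first $m_1$ rounds, the modified experiment estimates $\Psi(f)$ within $t$ except with probability $3\delta$.

Let $v'=\max\{v,\gamma/2\}$ and $\alpha_0=\beta_0/(2v')$, so that $\alpha_0=O(N)$. For a large enough universal $C\ge1/\delta$, the assumptions give $\beta_0\epsilon/v'\le\delta$ and $\alpha_0/n\le\delta$.

**Interpolation.** Fix a prior and a binary function $U$ of $f$. Let $I_{k,l}$ be the mutual information between $U$ and the combination of $k$ logged rounds and $l$ flipped experimental rounds. Define $F(\alpha,\beta)=\mathbb EI_{K,L}$, where $K,L$ are independent Poisson variables with means $\alpha,\beta$. Since $0\le I_{k,l}\le\ln2$, we may differentiate termwise:
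$$\partial_\alpha F=\mathbb E[I_{K+1,L}-I_{K,L}],\qquad\partial_\beta F=\mathbb E[I_{K,L+1}-I_{K,L}].$$
The chain rule and Lemma 2 give $\partial_\beta F\le(\frac12\partial_\alpha F+\epsilon)/v'$. Along the path $(\sigma\alpha_0,(1-\sigma)\beta_0)$, for $\sigma\in[0,1]$, the derivative of $F$ is therefore at least $-\beta_0\epsilon/v'$. Hence
$$F(\alpha_0,0)\ge F(0,\beta_0)-\delta.\tag{6}$$

**From information to accuracy.** Partition $\mathbb R$ into intervals of length $t/\delta$, with a uniformly random offset. Color the intervals with independent fair bits, and let $U(f)$ be the color of $\Psi(f)$.

Two points within distance $t$ fall in different intervals with probability at most $\delta$. So the modified experiment predicts $U$ with error probability at most $4\delta$, on average over the colored partition. Let $\mathsf h$ denote the binary entropy, and let $S'$ be a log whose size is Poisson with mean $\alpha_0$. Fano's inequality, concavity of $\mathsf h$ and Equation 6 show that the average of $H(U|S')$ over the colored partition is at most $\mathsf h(4\delta)+\delta$.

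Draw $f'$ from the posterior given $S'$. This draw does not use the partition. Since $2y(1-y)\le\mathsf h(y)$, each colored partition satisfies $\Pr\{U(f')\ne U(f)\}\le H(U|S')$. Points more than $t/\delta$ apart receive different colors with probability $1/2$. Therefore
$$\Pr\big\{|\Psi(f')-\Psi(f)|>t/\delta\big\}\le2\big(\mathsf h(4\delta)+\delta\big).$$
By Markov's inequality, $S'$ can be simulated from $n$ rounds except with probability $\delta$. The total failure probability is below $0.06$. This holds for every prior, and the estimate lies in the finite set $\Psi(\mathcal H)$. The minimax theorem now proves Part 1.

**Sharpness.** Let $\pi_1'=\pi_1$ and $\theta=40/\sqrt N$, which is at most $1$ because $N\ge m\ge1600$. Choose $\gamma\le1/4$ with $\gamma(1-\gamma)=v$, so that $\gamma\le4v/3$. In variant A or B, take $J=2^{n+6}$, replace each $h_k$ by $\gamma+(1-2\gamma)h_k$, and let $\Psi$ be the index $s$.

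On the new arm, $r-u$ has mean $(1-2\gamma)\theta(s-\frac12)$, which has magnitude at least $\theta/4$. Its second moment is at most $\gamma+\theta/2$. By Chebyshev's inequality, the sign of its average over $m$ rounds misidentifies $s$ with probability at most
$$\frac{16(\gamma+\theta/2)}{m\theta^2}=\frac{\gamma N}{100m}+\frac{\sqrt N}{5m}\le\frac1{75}+\frac15<\frac14.$$

The modified log is obtained by randomly flipping rewards in the original log, so Lemma 1 still applies. The squared-loss discrepancy is multiplied by $(1-2\gamma)^2\le1$.

In variant A, we thus have $\epsilon\le800/N$ and $\operatorname{TV}\le1/8$, for any $n$. In variant B, we have $\epsilon=0$ and $\operatorname{TV}\le3/8$ whenever $n\le N/6400$. In either case, no test based on the log identifies $s$ with worst-case probability $3/4$. An estimator with accuracy below $1/2$ would give such a test, which proves Part 2. ∎
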